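# A Sharp Threshold on Step-Size Roughness for the Almost Sure Rate of Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** With suitable step sizes of order $1/n$, linear TD($\lambda$) converges almost surely at the rate $O(n^{-1/2}(\log\log n)^{1/2})$. This paper determines how irregular random step sizes must be to beat that rate. They may depend on the past, on the current transition and on the solution itself. The chain is assumed $V$-uniformly ergodic, the features and cost grow more slowly than every power of $V$, and the noise covariance is nonsingular.

For $d\ge3$ features, let the relative increments of the step sizes be $O(n^{-1/2})$, and let the sum of their squares grow like $q\log n$. No improvement is possible if $q$ is below a critical constant $q_*$. If $q>q_*$, the best rate is $n^{-q/(2q_*)}$. For $d=2$, the corresponding scales are $O((n\log n)^{-1/2})$ and $q\log\log n$, and the best rate above the threshold is $\exp(-(\log n)^{q/q_*})$. Both rates are exact up to an arbitrarily small change of the exponent. When the features represent the cost-to-go function exactly, $q_*=d-2$ for $d\ge3$ and $q_*=2$ for $d=2$. For $d=1$, relative increments of order $1/n$ already permit every polynomial rate.

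## 1. INTRODUCTION

Temporal-difference learning estimates the discounted cost of a Markov chain from a single trajectory. Tadić (2002) showed that its error is $O(n^{-1/2}(\log\log n)^{1/2})$ almost surely, and suggested that this rate is probably the best possible. His step sizes are deterministic and asymptotic to $\gamma/n$, and their relative increments are $O(1/n)$.

The situation is less clear when step sizes react to the data. A rule can lengthen the step slightly when the update points towards the solution, and shorten it otherwise. This turns part of the noise into a drift. Statistical lower bounds do not exclude such a gain, because the rule may be tailored to one problem.

In this paper, the amount of modulation needed for a gain is found exactly, for geometrically ergodic chains with nonsingular noise and finite moments of all orders. The critical order of the relative increments is $n^{-1/2}$ for three or more features and $(n\log n)^{-1/2}$ for two. At that order, the critical constant and the best exponent above it are identified. Thus the iterated-logarithm rate is optimal in a much larger class of step sizes than the one considered by Tadić, and the size of that class depends on the number of features. The results are illustrated with M/G/1 queues and random coefficient autoregressions. The proofs are in the appendices.

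## 2. MAIN RESULTS

The algorithm is
$$
\begin{aligned}
\theta_{n+1}&=\theta_n+\gamma_{n+1}D_{n+1},\\
D_{n+1}&=\big(c(X_n,X_{n+1})+\alpha\theta_n^T\phi(X_{n+1})-\theta_n^T\phi(X_n)\big)e_{n+1},\\
e_{n+1}&=\alpha\lambda e_n+\phi(X_n),\qquad e_0=0 .
\end{aligned}\tag{1}
$$
Here $\alpha\in(0,1)$, $\lambda\in[0,1]$, and $\phi$ takes values in $\mathbb R^d$. The process $\{X_n\}$ is a Markov chain with kernel $P$ relative to a filtration $\{\mathcal F_n\}$, and $\theta_0$ is $\mathcal F_0$-measurable. Euclidean and operator norms are denoted by $|\cdot|$.

Let $a_{n+1}=\gamma_{n+1}/\gamma_n-1$, and put
$$
(\eta_n,\tau_n)=\begin{cases}(n^{-1/2},\ \log n),&d\ge3,\\ ((n\log n)^{-1/2},\ \log\log n),&d=2.\end{cases}
$$
In both cases $\sum_{3\le k\le n}\eta_k^2=\tau_n+O(1)$. The following conditions are used.

**A1.** $\gamma_n\ge0$ is $\mathcal F_n$-measurable. With probability one, $\gamma_n>0$ for all large $n$ and $\limsup_n|a_n|/\eta_n<\infty$.

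**A2.** There are an invariant probability measure $\pi$, a function $V\ge1$ with $\pi(V)<\infty$, and constants $C_0<\infty$, $\varrho<1$ such that $|P^n\varphi(x)-\pi(\varphi)|\le C_0\varrho^nV(x)$ whenever $|\varphi|\le V$.

**A3.** For every $\delta>0$, $|\phi(x)|=O(V(x)^\delta)$ and $|c(x,x')|=O((V(x)+V(x'))^\delta)$.

**A4.** $\pi(\phi\phi^T)$ is positive definite.

Write $E_\pi$ for steady-state expectation, and let $A_{n+1}=e_{n+1}(\phi(X_n)-\alpha\phi(X_{n+1}))^T$. The matrix $A=E_\pi A_{n+1}$ satisfies $v^TAv>0$ for $v\neq0$ (Tsitsiklis and Van Roy, 1997). The target is $\theta_*=A^{-1}E_\pi[c(X_n,X_{n+1})e_{n+1}]$, and
$$D_{n+1}=\xi_{n+1}-A_{n+1}(\theta_n-\theta_*),$$
where the noise $\xi_{n+1}$ has zero steady-state mean. By Lemma 1 in Appendix A,
$$
\xi_{n+1}=m_{n+1}+u_n-u_{n+1},\tag{2}
$$
where $m_{n+1}$ is a martingale difference and $u_n$ is a function of $(X_n,e_n)$ with $E_\pi u_n=0$. Define
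$$
\zeta_{n+1}=m_{n+1}+u_n,\qquad \Gamma=E_\pi m_nm_n^T,\qquad \Sigma=E_\pi\zeta_n\zeta_n^T=\Gamma+E_\pi u_nu_n^T .
$$

**A5.** $\Gamma$ is nonsingular.

Assumption A1 prescribes neither the size nor the monotonicity of the steps. It allows $\gamma_{n+1}$ to use $X_{n+1}$, auxiliary randomness and full knowledge of the model. Assumptions A2 and A3 hold for every finite irreducible aperiodic chain and for the examples in Section 4. The matrix $\Gamma$ in A5 is the usual long-run covariance of the noise.

The *roughness* of the step sizes is
$$
q=\limsup_{n\to\infty}\frac{Q_n}{\tau_n},\qquad Q_n=\sum_{k\le n}a_k^2,
$$
where the finitely many undefined terms are omitted.

Let $S=\Gamma^{-1/2}\Sigma\Gamma^{-1/2}$ and $|p|_S^2=p^TSp$. For $d=2$, put $\Lambda=\frac12\operatorname{tr}S$. For $d\ge3$, let $\Lambda$ be the unique number for which
$$
\Lambda\,\Delta\Psi+|\nabla\Psi|_S^2=0\quad\text{on }\mathbb R^d\setminus\{0\}\tag{3}
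$$
has a smooth solution of the form $\Psi(z)=\log(1/|z|)+f(z/|z|)$ (see Lemma 2). The critical roughness is
$$
q_*=1/\Lambda\quad(d\ge3),\qquad q_*=2/\Lambda\quad(d=2).
$$

**Theorem 1.** *Let $d\ge2$, and let A1–A5 hold. With probability one, the following statements are true.*

*(i) If $q<q_*$, then*
$$\limsup_{n\to\infty}\,n^{1/2}(\log\log n)^{-1/2}|\theta_n-\theta_*|>0 .$$

*(ii) If $q\ge q_*$, then for every $\delta>0$ and infinitely many $n$,*
$$
|\theta_n-\theta_*|\ge\begin{cases}n^{-q/(2q_*)-\delta},&d\ge3,\\ \exp\big(-(\log n)^{q/q_*+\delta}\big),&d=2.\end{cases}
$$

**Theorem 2.** *Let $d\ge2$, let A2–A5 hold, and let $q_0>q_*$ and $\delta>0$. There are step sizes satisfying A1 such that, with probability one, $q\le q_0$ and, for all large $n$,*
$$
|\theta_n-\theta_*|\le\begin{cases}n^{-q_0/(2q_*)+\delta},&d\ge3,\\ \exp\big(-(\log n)^{q_0/q_*-\delta}\big),&d=2.\end{cases}
$$

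**Theorem 3.** *Let $d=1$, let A2–A5 hold, and let $r\ge1$. There are adapted nonnegative step sizes such that, with probability one, $\gamma_n>0$ for all large $n$, $\limsup_n n|a_n|<\infty$, and $|\theta_n-\theta_*|=O(n^{-r})$.*

Theorem 1 is proved in Appendix B, and Theorems 2 and 3 in Appendix C.

**Remark.** The rules in Theorems 2 and 3 use $\theta_*$ and the model. They show that the lower bounds are sharp, and they are not practical algorithms.

The constant $d-2$ has a simple informal explanation when $S=I$. Suppose that the step is $\varepsilon$ times the current error and is modulated optimally with relative amplitude $a$. The logarithm of the error then changes on average by $(d-2)\varepsilon^2/2-a\varepsilon$. The smallest value of this expression is $-a^2/(2(d-2))$. In the plane the first term vanishes, so the comparison takes place one logarithm higher.

Laws of the iterated logarithm for stochastic approximation with prescribed step sizes go back to Gaposhkin and Krasulina (1974); see also Pelletier (1998). For temporal-difference learning, Tadić (2002) obtains the upper bound matching Theorem 1(i) with $\gamma_n=\gamma/n$ and $\gamma$ large, in which case $q=0$. His moment conditions are weaker than A3. More recent almost sure upper bounds are given by Qian et al. (2024) and Liu et al. (2026).

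The existing lower bounds are of a different kind. Those of Khamaru et al. (2021) and Mou et al. (2021) are local minimax bounds, so they do not restrict a rule designed for a single problem. Nguyen et al. (2019) and Ge et al. (2019) bound the expected error of stochastic gradient descent over families of step sizes on selected problems. The closest result is that of Ou et al. (2026), who give almost sure lower bounds for predictable step sizes on specially constructed convex problems. Their rules cannot use the current sample. Theorems 1 and 2 apply to each problem satisfying A2–A5, allow Markov noise and dependence on the current sample, and locate the point at which the lower bound fails. No earlier threshold of this type appears to be known.

Several tools are borrowed. The treatment of Markov noise by Poisson equations follows Benveniste et al. (1990). Logarithmic test functions are classical in the theory of recurrence (Lamperti, 1960). The view of the step size as a control variable appears in Li et al. (2017).

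## 3. SPECIAL CASES

Let $J_*(x)=E\big(\sum_n\alpha^nc(X_n,X_{n+1})\mid X_0=x\big)$. The threshold is universal when the features represent $J_*$ exactly.

**Corollary 1.** *Let $d\ge2$, let A2–A4 hold, and let $J_*=\theta^T\phi$ for some $\theta$. Suppose that $c(X_0,X_1)+\alpha J_*(X_1)$ has positive conditional variance given $X_0=x$, for every $x$. Then A5 holds and, for all $\alpha$ and $\lambda$,*
$$q_*=d-2\quad(d\ge3),\qquad q_*=2\quad(d=2).$$

*Proof.* By Bellman's equation, $\theta_*=\theta$ and $\xi_n$ is a martingale difference. Hence $u_n=0$ and $\Sigma=\Gamma$. If $v^T\Gamma v=0$, then $v^Te_n=0$ in the steady state. Then $v^T\phi(X_n)=v^T(e_{n+1}-\alpha\lambda e_n)=0$, so $v=0$ by A4. Thus $S=I$, and for $d\ge3$ equation (3) is solved by $f=0$, $\Lambda=1/(d-2)$. ∎

In general $S\succeq I$, so approximation error can only lower the threshold below these values. For $d=2$ one has $q_*=4/\operatorname{tr}S$. For $d\ge3$, Lemma 2 gives
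$$(d-2)/\lambda_{\max}(S)\le q_*\le(d-2)/\lambda_{\min}(S).$$

Since $a_n=o(\eta_n)$ implies $q=0$, Theorem 1 also gives the following.

**Corollary 2.** *Let $d\ge2$, and let A1–A5 hold with $a_n=o(\eta_n)$ almost surely. Then $|\theta_n-\theta_*|=o(n^{-1/2}(\log\log n)^{1/2})$ has probability zero.*

The proof of Theorem 1 is pathwise, so the asymptotic conditions on $\gamma_n$ are needed only on the event $\{\theta_n\to\theta_*\}$. Corollary 2 therefore covers, for instance, the AdaGrad-type rules $\gamma_n=(1+\sum_{k\le n}|D_k|^2)^{-\beta}$ with $\beta>0$. For these rules, Lemma 1 gives $|a_n|\le n^{-1+o(1)}$ on that event.

## 4. EXAMPLES

Consider a stable M/G/1 queue whose service times have an exponential moment. The queue length at departures satisfies
$$X_{n+1}=X_n-1_{\{X_n>0\}}+\nu_{n+1},$$
where the arrival counts $\nu_n$ are i.i.d. Assumption A2 holds with an exponential $V$ (Tadić, 2002, Lemma 2). Hence A3 and A4 hold for $\phi(x)=(1,x,\dots,x^{d-1})^T$ and any polynomially bounded cost.

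Take a holding cost together with a service charge,
$$c(x,x')=x+\alpha(1-\alpha)^{-1}1_{\{x>0\}}.$$
Then $J_*(x)=x/(1-\alpha)+\alpha E\nu_1/(1-\alpha)^2$, and the temporal difference of $J_*$ is $\alpha(\nu_{n+1}-E\nu_1)/(1-\alpha)$. Corollary 1 applies. With affine features, the threshold for $Q_n$ is $2\log\log n$. Adding the superfluous feature $x^2$ raises it to $\log n$.

Next, consider a random coefficient autoregression satisfying the conditions of Tadić (2002, Lemma 1), with bounded cost and bounded features satisfying A4. Then A2 and A3 hold with $V(x)=1+|x|^2$. Suppose that the observed cost also contains bounded, centered i.i.d. noise of variance $\varsigma^2>0$, independent of the chain. This noise can be appended to the state. It adds the positive definite matrix $\varsigma^2E_\pi e_ne_n^T$ to $\Gamma$, so A5 holds and the results of Section 2 apply.

## 5. CONCLUSION

Under A2–A5 and with at least two features, no step-size rule satisfying A1 improves on the iterated-logarithm rate while its roughness is below $q_*$. Above $q_*$ the rate can be improved, and the best exponent has been determined. Whether any improvement is possible at $q=q_*$ is left open. Singular noise covariances, and noise with only finitely many moments, are not treated.

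## APPENDIX A. PRELIMINARIES

By conditioning on $\mathcal F_0$, the initial state may be taken to be deterministic. Let $\mathcal P$ be the class of sequences $H_{n+1}=H(X_n,e_n,X_{n+1})$, where $H(x,e,x')$ is a polynomial in $e$ whose coefficients are $O((V(x)+V(x'))^\delta)$ for every $\delta>0$. Vectors and matrices are treated entrywise. The class contains $\xi_n$ and $A_n$. It is closed under sums, products and conditional expectation given $\mathcal F_n$.

**Lemma 1.** *Let A2 and A3 hold, let $H\in\mathcal P$, and let $\bar H=E_\pi H_n$.*

*(a) There is a decomposition $H_{n+1}=\bar H+m^H_{n+1}+u^H_n-u^H_{n+1}$. Here $m^H\in\mathcal P$ is a martingale difference, and $u^H\in\mathcal P$ is a function of $(X_n,e_n)$ with zero steady-state mean.*

*(b) With probability one, $|H_n|\le n^{o(1)}$ and, uniformly in $1\le j\le n$,*
$$\Big|\sum_{k=n+1}^{n+j}(H_k-\bar H)\Big|\le j^{1/2}n^{o(1)}.$$

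*Proof.* Let $\mathcal T$ be the transition operator of $(X_n,e_n)$. For (a), it suffices to solve $u-\mathcal Tu=H^0-\bar H$ within the class, where $H^0$ is the average of $H$ over $x'$. We use induction on the degree in $e$.

By Hölder's inequality, A2 remains true with $V^\delta$ and $\varrho^\delta$ in place of $V$ and $\varrho$, for $\delta\le1$ and a different constant. A term $\varphi(x)$ of degree zero is therefore handled by $\sum_k(P^k\varphi-\pi(\varphi))$. For a monomial $\varphi(x)e^\iota$ of degree $j\ge1$, put $\hat\varphi=\sum_k(\alpha\lambda)^{jk}P^k\varphi$. Then $(I-\mathcal T)(\hat\varphi e^\iota)=\varphi e^\iota$ plus terms of lower degree. This solves the equation up to a constant. Steady-state expectations identify the constant as $\bar H$, and $u$ can then be centered.

Since $\sup_nEV(X_n)<\infty$, members of $\mathcal P$ are bounded in every $L^p$. By Burkholder's inequality, a sum of $j$ consecutive terms of $m^H$ has $L^p$ norm $O(j^{1/2})$. The Borel–Cantelli lemma, with $p$ large, gives (b). ∎

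Below, $J_n\ge1$ denotes a member of $\mathcal P$ that may change from line to line. Any finite product of norms of members of $\mathcal P$ is dominated by such a $J_n$.

A *window* starting at $n$ consists of $\lceil n^{1/20}\rceil$ consecutive indices. Partition time into windows. If $r_n>0$ and $r_{n+1}/r_n=1+O(n^{-1/10})$, then Lemma 1(b) gives, at the ends $N$ of these windows,
$$
\sum_{n<N}r_nJ_{n+1}\le2\bar J\sum_{n<N}r_n+O(1).\tag{4}
$$
The strong law for locally square-integrable martingales (Hall and Heyde, 1980, Chapter 2) is used in the form
$$
\mathcal M_N=O\big(1+\langle\mathcal M\rangle_N^{2/3}\big)\quad\text{a.s.}\tag{5}
$$

**Lemma 2.** *Let $d\ge3$, and let $S$ be positive definite. There is exactly one $\Lambda$ for which (3) has a solution of the stated form. It satisfies $\lambda_{\min}(S)\le(d-2)\Lambda\le\lambda_{\max}(S)$.*

*Proof.* On the unit sphere, with spherical derivatives, (3) reads
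$$\Lambda(d-2-\Delta f)=|v-\nabla f|_S^2 .$$
The right side is positive, because $\nabla f\perp v$. Evaluation at the extrema of $f$ gives the bounds on $\Lambda$. Evaluation at the extrema of the difference of two solutions gives uniqueness.

For existence, use the continuity method along $(1-t)I+tS$, with $f$ of mean zero. At $t=0$, take $f=0$. The linearization in $(f,\Lambda)$ is
$$(g,l)\mapsto-\Lambda\Delta g+2(v-\nabla f)^TS\nabla g+l(d-2-\Delta f).$$
It has index zero as a map from mean-zero $C^{2,1/2}$ functions times $\mathbb R$ to $C^{0,1/2}$. On its kernel, evaluation at the extrema of $g$ forces $l=0$. The strong maximum principle then forces $g=0$. Thus the linearization is invertible.

The a priori bound follows from Bernstein's argument. At a maximum of $|\nabla f|^2$ one has $(\nabla^2f)\nabla f=0$. Bochner's formula and the differentiated equation give, at that point,
$$\frac{(\Delta f)^2}{d-1}\le-\nabla f\cdot\nabla\Delta f\le C(1+|\nabla f|^3).$$
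The equation also gives $|\Delta f|\ge|\nabla f|^2/C-C$. Hence $\nabla f$ is uniformly bounded. The $W^{2,p}$ and Schauder estimates (Gilbarg and Trudinger, 2001) then give compactness and smoothness. ∎

For $d=2$, write $S=\Lambda(I+S_0)$, so that $\operatorname{tr}S_0=0$. For small $z$, put
$$
\Psi(z)=\log Z+\frac{z^TS_0z}{4|z|^2Z^2},\qquad Z=\log(1/|z|).
$$
The function $k(z)=z^TS_0z/|z|^2$ satisfies $\Delta k=-4k/|z|^2$. Hence both $-\Lambda\Delta\Psi$ and $|\nabla\Psi|_S^2$ equal $\Lambda(1+k+O(1/Z))/(|z|Z)^2$, and
$$
\Lambda\Delta\Psi=-(1+O(1/Z))|\nabla\Psi|_S^2 .\tag{6}
$$

Finally, put $y_n=\Gamma^{-1/2}(\theta_n-\theta_*)$, and from now on multiply $\xi,m,u,\zeta$ by $\Gamma^{-1/2}$. Then $E_\pi m_nm_n^T=I$, $E_\pi\zeta_n\zeta_n^T=S$, and
$$y_{n+1}=y_n+\gamma_{n+1}(\xi_{n+1}-B_{n+1}y_n),\qquad B_{n+1}=\Gamma^{-1/2}A_{n+1}\Gamma^{1/2}.$$
Decompose $B_{n+1}=B+M_{n+1}+U_n-U_{n+1}$ by Lemma 1, and define
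$$z_n=y_n+\gamma_n(u_n-U_ny_n).$$
When $|y_n|\le1$ and $|a_{n+1}|\le1$, substitution of (2) gives
$$
z_{n+1}-z_n=\gamma_n\Big(m_{n+1}+a_{n+1}\zeta_{n+1}-M_{n+1}y_n-Bz_n+O\big((\gamma_n+|a_{n+1}||y_n|)J_{n+1}\big)\Big).\tag{7}
$$

## APPENDIX B. PROOF OF THEOREM 1

Fix an integer $\kappa$. Let $\Omega_\kappa$ be the event on which $|y_n|=o(n^{-1/2}(\log\log n)^{1/2})$ and, for all large $n$, $\gamma_n>0$ and $|a_{n+1}|\le\kappa\eta_n$. Put $Y_n=\max_{n\le k\le2n}|y_k|$. We show that, almost surely on $\Omega_\kappa$ and along window ends $N$,
$$
\Big(\frac{\Lambda q}2+o(1)\Big)\tau_N\ge\begin{cases}\log(1/Y_N),&d\ge3,\\ \log\log(1/Y_N),&d=2.\end{cases}\tag{8}
$$
On $\Omega_\kappa$, the right side is at least $(\frac12-o(1))\tau_N$ for $d\ge3$, and at least $(1-o(1))\tau_N$ for $d=2$. So (8) implies $q\ge q_*$, and it gives the inequality in (ii). Outside $\bigcup_\kappa\Omega_\kappa$, both (i) and (ii) are immediate. Thus (8) proves the theorem.

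All estimates below hold on $\Omega_\kappa$ for large $n$. The constants $C$ and $c_0$ depend only on the problem and on $\kappa$.

**Step 1: the steps are much smaller than the error.** Let $L=\lfloor n^{2/5}\rfloor$ and $T_j=m_{n+1}+\dots+m_{n+j}$. On $[n,n+L]$, the total variation of $1/\gamma_k$ is $o(1/\gamma_n)$. Divide the recursion for $y_k$ by $\gamma_{k+1}$ and sum by parts. This gives
$$\max_{j\le L}|T_j|\le CY_n/\gamma_n+n^{o(1)}.$$
On the other hand,
$$|T_L|^2=\sum_{j<L}|m_{n+j+1}|^2+2\sum_{j<L}T_j\cdot m_{n+j+1},$$
and the first sum is $(d+o(1))L$.

Suppose that $|T_j|\le n^{0.19}$ for all $j\le L$. The second sum then equals the martingale transform with multipliers $T_j1_{\{|T_j|\le n^{0.19}\}}$. By the proof of Lemma 1(b), it is at most $n^{0.39+o(1)}=o(L)$. This gives $n^{0.38}\ge(d+o(1))L$, which is false. Consequently,
$$
\gamma_n\le Cn^{-0.19}Y_n\le n^{-2/3}.\tag{9}
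$$

**Step 2: a test function.** Fix a small $\delta>0$, and then a large $K$. For $h>0$, put
$$\rho^2=|z|^2+h^2,\qquad W=e^{Kt|z|^2},\qquad s^2=Kt+K^2t^2|z|^2 .$$
The function $\Phi(t,z,h)$ below is a version of $\Psi$ that is smoothed at scale $h$ and penalized by $W$. The vector $G$ is the main part of its gradient.

For $d\ge3$, put $Z=1$ and
$$\Psi_h=-\tfrac14\log(e^{-4\Psi}+h^4),\qquad \Phi=(1-\delta)\Psi_h-\delta\log\rho-\delta W,\qquad G=(1-\delta)\nabla\Psi_h .$$
The function $e^{-4\Psi}$ is homogeneous of degree four, so $\Psi_h$ is $C^3$ in $z$.

For $d=2$, put
$$Z=-\log\rho-\delta W,\qquad \chi=\frac{z^TS_0z}{\rho^2},\qquad \Phi=\log Z+\frac{\chi}{4Z^2},\qquad G=-\frac z{\rho^2Z}.$$

These quantities are evaluated at $t=n$, $z=z_n$ and $h=h_n:=\gamma_n\eta_n^{-1/4}$. Write $\gamma=\gamma_n$, $\eta=\eta_n$ and
$$\varepsilon=\gamma/\rho,\qquad\sigma=\gamma s,\qquad p_j=(\varepsilon^j+W\sigma^j)/Z .$$
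By (9),
$$\rho\le2Y_n,\qquad W=(\log n)^{o(1)},\qquad \varepsilon,\sigma\le n^{-1/8}.$$
For $d=2$, moreover, $Z\ge\max\{W,\frac13\log n\}$. By (7), each of $\gamma,h,\rho,s,W,Z$ changes by a factor $1+O(n^{-1/10})$ in one step. The same is true along the segments used in Taylor's formula below.

We have $|\nabla^jW|\le CWs^j$. By homogeneity in $(z,h)$, the $j$-th derivatives in $z$ of $\log\rho$, $\Psi_h$ and $\chi$ are $O(\rho^{-j})$. The chain rule, with $W\le Z$ when $d=2$, gives
$$
\gamma^j|\nabla^j\Phi|\le Cp_j\ \ (j=1,2,3),\qquad |h\partial_h\Phi|\le\frac{Ch^2}{\rho^2Z},\qquad\gamma|\nabla\Phi-G|\le C\delta p_1 .\tag{10}
$$
Applying $h\partial_h$ to $\nabla^2\Phi$ or to $G$ preserves the order of its bound. Applying $\partial_t$ multiplies that bound by $n^{-1+o(1)}$. Also, $|\partial_t^2\Phi|\le n^{-2+o(1)}$.

**Step 3: the drift inequality.** Put $\Lambda'=(1+\delta)\Lambda$ and
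$$\mathcal L=\partial_t-\gamma(Bz)\cdot\nabla+\tfrac12\gamma^2\Delta,\qquad 
\mathcal G=\frac{\varepsilon^2}{Z^2}+\frac1Z\Big(\frac{\varepsilon^2h^2}{\rho^2}+W\sigma^2+\frac{W\log W}t\Big).$$
We claim that
$$
\mathcal L\Phi+\frac{\gamma^2|G|_S^2}{2\Lambda'}\le-c_0\delta\,\mathcal G+C\delta\eta^2 .\tag{11}
$$
For $K\ge2|B|^2$,
$$\frac{\mathcal LW}W=K|z|^2-2Kt\gamma\,z\cdot Bz+2K^2t^2\gamma^2|z|^2+dKt\gamma^2\ge\frac{\log W}{2t}+\sigma^2 .$$
Acting on $\log\rho$, $\Psi_h$ and $\chi$, the first-order part of $\mathcal L$ contributes $O(\gamma/Z)$ to $\mathcal L\Phi$. For $K\ge C^2/\delta^2$, this is absorbed by means of
$$C\gamma\le\tfrac12\delta W\sigma^2+\delta/t,\qquad 1/(tZ)\le3\eta^2 .$$
Note also that $\Delta\log\rho=(d-2)/\rho^2+2h^2/\rho^4$.

If $d\ge3$, then $\Psi_h$ is a concave function of $\Psi$ with slope in $(0,1]$. Thus (3) gives $\Lambda\Delta\Psi_h+|\nabla\Psi_h|_S^2\le0$. The term $-\delta\log\rho$ supplies $-\delta\varepsilon^2/2$, and (11) follows.

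If $d=2$, the gradients of $\log\rho$ and $W$ both point along $z$, so $|\nabla Z|\ge|z|/\rho^2$. Therefore
$$\mathcal L\log Z\le\frac1Z\Big(C\gamma-\frac{\varepsilon^2h^2}{\rho^2}-\delta W\Big(\frac{\log W}{2t}+\sigma^2\Big)\Big)-\frac{\varepsilon^2|z|^2}{2\rho^2Z^2}.$$
Since $\Delta\chi=-4\chi/\rho^2-8\chi h^2/\rho^4$ and $Z\to\infty$, the product rule gives
$$\mathcal L\frac{\chi}{4Z^2}=-\frac{\varepsilon^2\chi}{2Z^2}+o\Big(\mathcal G+\frac\gamma Z\Big).$$
Finally,
$$\frac{\gamma^2|G|_S^2}{2\Lambda}=\frac{\varepsilon^2}{2Z^2}\Big(\frac{|z|^2}{\rho^2}+\chi\Big).$$
The main terms in these three displays cancel. Since $S$ is positive definite, replacing $\Lambda$ by $\Lambda'$ leaves a negative term of order $\delta\varepsilon^2|z|^2/(\rho^2Z^2)$. Together with $-\varepsilon^2h^2/(\rho^2Z)$, this proves (11).

**Step 4: summation.** Put $\Phi_n=\Phi(n-1,z_n,h_n)$. Change $t$, $z$ and $h$ in turn, and use (7), (9) and (10). This gives
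$$
\begin{aligned}
\Phi_{n+1}-\Phi_n\le{}&\partial_t\Phi-\gamma Bz\cdot\nabla\Phi+\gamma\nabla\Phi\cdot(m_{n+1}-M_{n+1}y_n)\\
&+a_{n+1}\gamma G\cdot\zeta_{n+1}+\tfrac12\gamma^2m_{n+1}^T(\nabla^2\Phi)m_{n+1}+Cr_nJ_{n+1}+n^{-3/2},
\end{aligned}
$$
where
$$r_n=\delta\eta p_1+p_3+\frac{\eta h^2}{\rho^2Z}.$$
The remainder in (7) and the cross terms of second order are $O(n^{-3/5}p_1)$, so they are covered by $\delta\eta p_1$.

The step-size modulation enters through the inequality
$$a_{n+1}\gamma G\cdot\zeta_{n+1}\le\frac{\Lambda'}2a_{n+1}^2+\frac{\gamma^2(G\cdot\zeta_{n+1})^2}{2\Lambda'}.$$
Apply Lemma 1(a) to $m_{n+1}m_{n+1}^T$ and $\zeta_{n+1}\zeta_{n+1}^T$. Their coefficients, $\frac12\gamma^2\nabla^2\Phi$ and $\gamma^2GG^T/(2\Lambda')$, are $\mathcal F_n$-measurable and $O(p_2)$. The increments of these coefficients are $O((p_3+\eta p_2)J_{n+1})$. After summation by parts, the telescoping terms therefore contribute $O(1)+O(\sum r_nJ_{n+1})$.

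By (4) and (11), at window ends,
$$
\Phi_N\le\frac{\Lambda'}2Q_N+\mathcal M_N+\sum_{n<N}\big(-c_0\delta\,\mathcal G_n+C\delta\eta_n^2+Cr_n\big)+O(1).\tag{12}
$$
Here $\mathcal M$ collects the martingale terms. Its predictable coefficients are set to zero wherever they are undefined, which happens only finitely often on $\Omega_\kappa$.

Since $p_2\le p_1$ and $p_1^2\le2\max\{1,W/Z\}\mathcal G$, (4) gives
$$\langle\mathcal M\rangle_N\le C\tau_N^{1/10}\sum_{n<N}\mathcal G_n+O(1).$$
By (5), $\mathcal M_N=o(\tau_N+\sum_{n<N}\mathcal G_n)$.

**Step 5: the remainders.** Young's inequality gives
$$C\delta\eta p_1\le\tfrac14c_0\delta\Big(\frac{\varepsilon^2}{Z^2}+\frac{W\sigma^2}Z\Big)+C'\delta\Big(\eta^2+\frac W{tZ}\Big).$$
For every $\iota>0$, one has $W\le\iota W\log W+C_\iota$. Hence the right side is at most $\frac14c_0\delta\mathcal G+C''\delta\eta^2$, where $C''$ does not depend on $\delta$. Also, $W\sigma^3/Z=o(\mathcal G)$.

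Since $h^2/\rho^2=\eta^{-1/2}\varepsilon^2$, the remaining part of $r_n$ is
$$\tilde r_n=\frac{\varepsilon^3+\eta^{1/2}\varepsilon^2}Z\le\frac{2n^{-1/8}\varepsilon^2}Z .$$
For $d\ge3$, this is $o(\mathcal G_n)$.

For $d=2$, a preliminary bound on $Z$ is needed. Put $x=\varepsilon\eta^{-1/2}$. The inequality $x^3+x^2\le\iota x^4+C_\iota x$ gives
$$\tilde r_n\le\iota\,\frac{\varepsilon^2h^2}{\rho^2Z}+C_\iota\frac{\eta\varepsilon}Z\le2\iota\,\mathcal G_n+C_\iota'\eta^2 .$$
Choose $\iota$ small relative to $\delta$. Since $Q_N=O(\tau_N)$, (12) gives $\Phi_N=O(\tau_N)$. Thus $Z$ is bounded by a power of $\log n$ at window ends, and hence for all large $n$. It follows that $\tilde r_n=o(\varepsilon^2/Z^2)=o(\mathcal G_n)$ for $d=2$ as well.

In both cases, (12) now yields
$$\Phi_N\le\Big(\frac{\Lambda'q}2+C\delta+o(1)\Big)\tau_N .$$
For $d\ge3$, $\Phi_N=\log(1/\rho_N)+o(\tau_N)$. For $d=2$, $\Phi_N=\log\log(1/\rho_N)+o(1)$. Use $\rho_N\le2Y_N$ and let $\delta\to0$ along a sequence. This proves (8). ∎

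## APPENDIX C. PROOFS OF THEOREMS 2 AND 3

Each rule alternates between *preparations* and *trials*. A preparation uses unrestricted steps to bring $y_n$ to a prescribed sphere. A trial uses slowly varying steps and continues until a stated condition fails. We show that every preparation ends and that, almost surely, a trial started sufficiently late never ends. There are then only finitely many preparations, so they affect neither the asymptotic conditions on $\gamma_n$ nor the value of $q$.

**Preparation.** Let $R_n$ be deterministic radii, at most $1$, with $\log(1/R_n)$ bounded by a power of $\log n$. Write $\tilde\theta_n=\theta_n-\theta_*$. The first preparation starts at a large deterministic time, before which all steps are zero. At time $n$, apply the first of the following rules whose condition holds.

1. If $|y_n|<R_{n+1}$ and $D_{n+1}\ne0$, take the smallest step for which $|y_{n+1}|=R_{n+1}$. This ends the preparation.
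2. If $\tilde\theta_n\cdot D_{n+1}<-n^{-1/100}|\tilde\theta_n||D_{n+1}|$, take the step that minimizes $|\tilde\theta_{n+1}|$.
3. Otherwise, take $\gamma_{n+1}=0$.

Suppose that $\tilde\theta$ remains constant on a late window of length $L$ starting at $n$. Let $v$ be its direction, chosen arbitrarily if $\tilde\theta=0$, and put $\beta_k=v\cdot D_k/(1+|\tilde\theta|)$.

The steady-state mean of $\beta_k$ is nonpositive, because $v^TAv>0$. Its steady-state mean square is bounded away from zero, uniformly in $v$ and $\tilde\theta$. Indeed, the parameters $(v,1/(1+|\tilde\theta|))$ lie in the compact set formed by the unit sphere times $[0,1]$. On that set, the mean is negative unless $\tilde\theta=0$, and A5 covers $\tilde\theta=0$.

Lemma 1(b) therefore gives, uniformly in these parameters,
$$\sum_k\beta_k\le L^{1/2}n^{o(1)},\qquad\sum_k\beta_k^2\ge c_0L,\qquad\max_k|\beta_k|\le n^{o(1)} .$$
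These bounds are incompatible with $\min_k\beta_k\ge-n^{-1/200}$. Since $|D_k|\le(1+|\tilde\theta|)n^{o(1)}$, rule 1 or rule 2 must apply somewhere in the window.

Each use of rule 2 multiplies $|\tilde\theta|^2$ by at most $1-n^{-1/50}$. If a preparation never ended, then $|y_n|\le\exp(-n^{0.9})<R_{n+1}$ for all large $n$. Rule 1 would then apply, which is a contradiction.

**Proof of Theorem 2.** Choose $q'\in(q_*,q_0)$ close to $q_0$, and put $\mu=\Lambda q'/2$ and $\omega_n=\sqrt{q'}\,\eta_n$. Choose a small $\delta_1$ such that $\mu-\delta_1>1/2$ if $d\ge3$, and $\mu-\delta_1>1$ if $d=2$. Let $\iota>0$ be much smaller than $\delta_1$. Use $R_n=n^{-\mu}$ for $d\ge3$, and $R_n=\exp(-(\log n)^\mu)$ for $d=2$. Define
$$\gamma^*(n,z)=\frac{\Lambda\omega_n}{|\nabla\Psi(z)|_S},\qquad \ell_n=\log\frac{\gamma_n}{\gamma^*(n,z_n)},\qquad g_n=\gamma_n\nabla\Psi(z_n).$$

After a preparation ends at time $N-1$, set $\gamma_N=\gamma^*(N,y_{N-1})$. The trial continues as long as
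$$
|\Psi(z_n)-\mu\tau_n|\le\delta_1\tau_n,\qquad|\ell_n|\le1 .\tag{13}
$$
For $d=2$, it is also required that $z_n$ lie in a fixed small punctured ball on which $\Psi$ is defined. During the trial, $\gamma_{n+1}=\gamma_n(1+a_{n+1})$, where
$$
a_{n+1}=\Lambda^{-1}g_n\cdot\zeta_{n+1}1_{\{|\zeta_{n+1}|\le\iota^{-2}\}}-\iota\,\omega_n\operatorname{sgn}\ell_n .\tag{14}
$$
The first term steers the error, and the second keeps $\gamma_n$ close to $\gamma^*$. By (13), $|g_n|=O(\omega_n)$, so $a_{n+1}=O(\eta_n)$.

Consider a trial that starts late. By (13), $\gamma_n/|z_n|=n^{-1/2+o(1)}$, and $|y_n|\le2|z_n|\le n^{-1/2-c_1}$ for some $c_1>0$. Initially, $\ell_N=o(1)$ and $\Psi(z_N)=\mu\tau_N+O(1)$.

*Control of $\ell_n$.* Since $|\nabla\log\gamma^*|\le C/|z|$, equation (7) gives
$$\ell_{n+1}-\ell_n=a_{n+1}-\gamma_n\nabla\log\gamma^*(n,z_n)\cdot m_{n+1}+O(n^{-1+o(1)}).$$
The truncation in (14) changes $\zeta_{n+1}$ by at most $\iota^2|\zeta_{n+1}|^2$. On a window of length $L$, freeze the coefficients of $\zeta$ and $m$, and apply Lemma 1(b). The change of $\ell$ over the window is then
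$$-\iota\sum_k\omega_k\operatorname{sgn}\ell_k+O(\iota^2\omega_nL).$$
The oscillation of $\ell$ within a window tends to zero. Hence, for small $\iota$, $|\ell|$ decreases over every window that starts with $|\ell|\ge\iota/2$. Thus $|\ell_n|\le\iota$ throughout the trial, and
$$|g_n|_S=(1+O(\iota))\Lambda\omega_n .$$

*Control of $\Psi(z_n)$.* Taylor's formula and (7) give, for some $c_2>0$,
$$\Psi(z_{n+1})-\Psi(z_n)=g_n\cdot m_{n+1}+a_{n+1}g_n\cdot\zeta_{n+1}+\tfrac12\gamma_n^2m_{n+1}^T\nabla^2\Psi(z_n)m_{n+1}+O(n^{-1-c_2}).$$
By (14), $a_{n+1}=\Lambda^{-1}g_n\cdot\zeta_{n+1}+O(\iota\omega_nJ_{n+1})$. The coefficients of the quadratic terms are at most $n^{-1+o(1)}$, and they change by at most $n^{-3/2+o(1)}$ per step. By Lemma 1(b), these terms may be replaced by their steady-state means, with summable error.

The second term on the right thus contributes $(1+O(\iota))\Lambda\omega_n^2$ per step. By (3) or (6), the third contributes $-\frac12(1+O(\iota))\Lambda\omega_n^2$. The first terms, summed over all trials, form one martingale with bracket $O(\tau_n)$. By (5), this martingale is $o(\tau_n)$. Consequently,
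$$\Psi(z_n)=\mu\tau_n+O(\iota\tau_n)+o(\tau_n).$$
The implied constant does not depend on $\iota$. For small $\iota$, condition (13) therefore never fails in a trial started sufficiently late.

The same averaging, applied to $a_{n+1}^2$, gives $q\le(1+O(\iota))q'\le q_0$. Finally, $\mu=q'/(2q_*)$ for $d\ge3$, and $\mu=q'/q_*$ for $d=2$. The stated rates follow from (13) when $q_0-q'$ and $\delta_1$ are small enough. ∎

**Proof of Theorem 3.** Use $R_n=n^{-2r}$, and let $\varepsilon_n=(K/n)^{1/2}$. A trial starts with $\rho_N=R_N$ and uses
$$\gamma_n=\varepsilon_n\rho_n,\qquad x_n=z_n/\rho_n,\qquad\rho_{n+1}=\rho_n\exp(\pm4\varepsilon_n^2),$$
with the plus sign exactly when $x_n^2>2$. Hence $a_n=O(1/n)$ during a trial.

Put $\psi(x)=\frac34\log(1+x^2)$ and $\Phi_n=\log\rho_n+\psi(x_n)$. Then $\Phi_n\ge\max\{\log\rho_n,\log|z_n|\}$. The trial continues as long as $\Phi_n\le-r\log n$.

At fixed $z$, the derivative of $\Phi$ with respect to $\log\rho$ is
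$$1-x\psi'(x)=\frac{2-x^2}{2(1+x^2)}.$$
Therefore (7) gives, in a late trial,
$$\Phi_{n+1}-\Phi_n=\varepsilon_n\psi'(x_n)m_{n+1}+\varepsilon_n^2\Big(\tfrac12\psi''(x_n)m_{n+1}^2-\frac{2|2-x_n^2|}{1+x_n^2}\Big)+O(n^{-3/2+o(1)}).$$
Averaging over windows replaces $m_{n+1}^2$ by $1$. The expression in parentheses then becomes
$$\frac{3(1-x^2)}{4(1+x^2)^2}-\frac{2|2-x^2|}{1+x^2}.$$
This is at most $-1/4$ for $x^2\le1$. It is negative for $x^2\ge1$ and tends to $-2$ at infinity. It is therefore at most $-c_3$ for an absolute constant $c_3>0$.

The martingale formed over all trials is $o(\log n)$ by (5). Thus
$$\Phi_n\le-2r\log N-c_3K\log(n/N)+o(\log n).$$
If $c_3K\ge2r$, a trial started sufficiently late never ends. In that trial, $|z_n|\le n^{-r}$ and $\gamma_n\le\sqrt K\,n^{-r-1/2}$, so $|y_n|=O(n^{-r})$. ∎
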